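# On the Throughput of Priced Nash Equilibria in Balanced Full-Duplex Aloha Networks: The Sharp Constant $4e^{-4/e}$

Claude

*Autonomous unpublished manuscript*

*Abstract*— This article determines how much throughput a common tariff can sustain at the best equilibrium of an Aloha network with any number of full-duplex capable pairs. We assume Rayleigh fading, equal powers and in-pair gains, and *balanced* interference. Balance holds for mirror-symmetric layouts and, under request–response traffic, for all layouts with reciprocal gains. We prove that one topology-independent tariff always admits a pure Nash equilibrium with at least $4e^{-4/e}\approx 91.8\%$ of the centrally scheduled optimum. The tariff has two prices, plus a refund of self-interference losses when cancellation is imperfect. With unrestricted cross gains the constant cannot be improved, even if the tariff is tailored to the network and mixed equilibria are allowed. Without balance, no positive fraction can be guaranteed.

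## I. INTRODUCTION

In-band full-duplex (FD) lets two nodes exchange packets simultaneously, but disturbs their neighbours more than a half-duplex (HD) link does. Selfish users ignore this harm, and the simplest remedy is to charge for each transmission. Munari, Douros and Mähönen [1] showed that this works for two pairs on a rectangle: costs fitted to the topology make the best symmetric access policy an equilibrium. Larger topologies, pure equilibria and algorithms reaching a desired equilibrium were left open. In a large network, however, two prices have to steer many differently placed users, whose positions the designer may not know. It is therefore unclear how much of the result survives.

The present article gives an exact answer for *balanced* networks, in which any two links reduce each other's success probability by the same factor. As in [1], fading is Rayleigh and all pairs have the same power and in-pair gain. We show that a fixed tariff admits a pure equilibrium attaining a fraction

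$$\rho:=4e^{-4/e}=0.918\ldots$$

of the throughput of an optimal central scheduler. With perfect self-interference (SI) cancellation this is a two-price policy of the kind studied in [1]. Otherwise it also refunds SI losses. We then construct balanced networks, with suitably chosen cross gains, in which no pure or mixed equilibrium of *any* such tariff exceeds the fraction $\rho+\varepsilon$. Thus the worst-case price of stability (the ratio of the optimum to the best equilibrium) is exactly $1/\rho$, and knowing the topology does not improve it. We also give a message-free rule that selects the efficient equilibria in the long run, and show that balance cannot be dropped.

The closest pricing result besides [1] is due to Hanawal, Altman and Baccelli [2]. It covers HD Poisson networks with location-blind users, and its benchmark is the best common access probability. The FD game of [3] focusses on two pairs. Here, instead, the guarantee holds network by network and against all schedules. For geometric path loss, no-regret learning attains a constant fraction of capacity [4], and non-fading results have been transferred to Rayleigh fading [5], [6]. Those guarantees cover all learning outcomes but rely on the geometry, whereas ours concerns the best equilibrium and is sharp.

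Our existence proof uses a best-response potential [7] of the log-interference type employed in [8]. It is combined with the potential method of [9] and with a degree-dependent thinning in the spirit of the Caro–Wei bound [10]. Chains of players that push equilibria away from the optimum are common in price of stability lower bounds, e.g. [11]. The difficulty in our converse is that a single network has to do so at all prices, with symmetric interactions, and for mixed equilibria as well.

## II. SYSTEM MODEL AND PRELIMINARIES

Consider $n$ saturated pairs $(A_i,B_i)$ on a slotted channel. Each pair is a player and picks an action in $\{w,t_A,t_B,t_{fd}\}$: it waits, activates its *A-link* $A_i\to B_i$, activates its *B-link* $B_i\to A_i$, or activates both. A pure profile is thus a subset $S$ of the $2n$ links.

All nodes use the same power, and the mean gain within each pair is $g$. Nodes $\mathsf U,\mathsf V$ of different pairs have an arbitrary reciprocal mean gain $g_{\mathsf{UV}}=g_{\mathsf{VU}}\ge0$, which may include shadowing. Under independent Rayleigh fading with decoding threshold $\theta$, the calculation in [1, Sec. II] shows that a packet for $\mathsf V$ is decoded with probability

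$$\varphi\prod_{\mathsf U}\iota(\mathsf U,\mathsf V),\qquad \iota(\mathsf U,\mathsf V):=\frac{1}{1+\theta g_{\mathsf{UV}}/g}\in(0,1].$$

The product runs over the transmitters of the other pairs, and $\varphi\in(0,1]$ accounts for noise. A further factor $\beta\in(0,1]$, due to residual SI, applies if $\mathsf V$ is itself transmitting.

We call the network *balanced* if, for all $i\ne j$,

$$\iota(A_i,A_j)=\iota(B_i,B_j)=:\iota_c^{ij},\qquad \iota(A_i,B_j)=\iota(B_i,A_j)=:\iota_f^{ij}. \tag{1}$$

Any two pairs then interact as in [1], each couple through its own coefficients. Two settings lead to (1):

- *Mirror-symmetric layouts.* Gains depend on distance, and one reflection exchanges every $A_i$ with $B_i$. This extends the rectangle of [1] to any number of arbitrarily spaced pairs.
- *Arbitrary layouts with request–response traffic.* A slot has two halves with independent fading. Every active link reverses direction in the second half, and earns one unit if both packets are decoded. This is the game of a balanced network with parameters $\varphi^2$, $\beta^2$, $\iota_c^{ij}=\iota(A_i,A_j)\iota(B_i,B_j)$ and $\iota_f^{ij}=\iota(A_i,B_j)\iota(B_i,A_j)$.

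In a balanced network, give distinct links $\ell,\ell'$ of pairs $i,j$ a symmetric weight $\omega_{\ell\ell'}\ge0$. It equals $-\ln\beta$ if $i=j$. For $i\neq j$, it equals $-\ln\iota_f^{ij}$ if both are A-links or both are B-links, and $-\ln\iota_c^{ij}$ otherwise. The aggregate throughput is then

$$\mathcal T(S)=\varphi\sum_{\ell\in S}e^{-I_\ell(S)},\qquad I_\ell(S):=\sum_{\ell'\in S\setminus\{\ell\}}\omega_{\ell\ell'}. \tag{2}$$

In any network, $\mathcal T^*$ denotes the largest throughput of a pure profile. No randomised or time-varying schedule that is unaware of the current fading exceeds it.

A *tariff* is a triple $(c_{hd},c_{fd},\delta)$ of non-negative numbers, common to all pairs. The first two are the costs of an HD and of an FD attempt, and $\delta$ is refunded for each packet delivered in FD mode. Let $\xi_A,\xi_B$ be the success probabilities of a pair's two links in HD mode, given the strategies of the others. Its utilities are

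$$\begin{aligned}&U(w)=0,\qquad U(t_A)=\xi_A-c_{hd},\qquad U(t_B)=\xi_B-c_{hd},\\ &U(t_{fd})=(1+\delta)\beta(\xi_A+\xi_B)-c_{fd}.\end{aligned} \tag{3}$$

The utilities of [1] correspond to $\delta=0$. "Equilibrium" means Nash equilibrium, possibly mixed and asymmetric.

## III. EFFICIENT NASH EQUILIBRIA

For $L>0$, consider the tariff

$$c_{hd}=\varphi e^{-L},\qquad c_{fd}=(1+1/\beta)\,c_{hd},\qquad \delta=1/\beta-1, \tag{4}$$

whose expected refund equals the throughput that the pair loses to SI. Define also

$$\Phi(S):=\sum_{\ell\in S}\Big(L-\tfrac12 I_\ell(S)\Big).$$

*Theorem 1:* In a balanced network under the tariff (4), every maximiser $S$ of $\Phi$ is a pure equilibrium, and

$$\mathcal T(S)\ge\min\{2Le^{1-2L},\,L^2e^{2-2L}\}\,\mathcal T^*. \tag{5}$$

In particular, $L=2/e$ gives $\mathcal T(S)\ge\rho\,\mathcal T^*$.

*Proof:* By symmetry of the weights, adding a link $\ell$ to $S$ changes $\Phi$ by $L-I_\ell(S)$. Write $c=c_{hd}$, fix the actions of all pairs but one, and assume without loss of generality that $\xi_A\ge\xi_B$. Along the sequence $w,t_A,t_{fd}$, the increments of the pair's utility and of $\Phi$ are, respectively,

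$$\xi_A-c\ \ge\ \xi_B-c/\beta\qquad\text{and}\qquad \ln(\xi_A/c)\ \ge\ \ln(\beta\xi_B/c).$$

Both lists are non-increasing and have the same signs, so the two functions have the same maximisers among these three actions. For both, $t_B$ is worse than $t_A$ if $\xi_B<\xi_A$ and equally good otherwise. Hence best responses are exactly the actions maximising $\Phi$, which proves the first claim.

Next, the tangent to $e^{-I}$ at $I=2L-1$ gives $e^{-I}\ge e^{1-2L}(2L-I)$. Summing over the active links, every profile satisfies

$$\mathcal T(S)\ge 2\varphi e^{1-2L}\,\Phi(S). \tag{6}$$

It remains to bound $\max\Phi$. Let $S^*$ attain $\mathcal T^*$ and write $I_\ell=I_\ell(S^*)$. Retain each $\ell\in S^*$ independently with probability $y_\ell=\min\{1,L/I_\ell\}$. Using $y_\ell y_{\ell'}\le(y_\ell^2+y_{\ell'}^2)/2$ and symmetry,

$$\max\Phi\ \ge\ L\sum_{\ell\in S^*} y_\ell-\frac12\sum_{\substack{\ell,\ell'\in S^*\\ \ell\ne\ell'}}\omega_{\ell\ell'}y_\ell y_{\ell'}\ \ge\ \sum_{\ell\in S^*}\Big(Ly_\ell-\frac{I_\ell y_\ell^2}{2}\Big).$$

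If $I_\ell\ge L$, the summand is $L^2/(2I_\ell)\ge(eL^2/2)e^{-I_\ell}$. Otherwise it is $L-I_\ell/2$. The function $(L-I/2)e^{I}$ is log-concave on $[0,L]$, so it is at least the smaller of its end values, $L$ and $Le^L/2\ge eL^2/2$. Therefore

$$\varphi\max\Phi\ \ge\ \min\{L,\,eL^2/2\}\,\mathcal T^*. \tag{7}$$

Combining (6) and (7) yields (5). ∎

The recommended cost, $c_{hd}=\varphi e^{-2/e}\approx0.479\,\varphi$, depends neither on the number of pairs nor on their positions. It also tolerates errors, since (5) stays above $0.83\,\mathcal T^*$ for $c_{hd}/\varphi\in[0.42,0.52]$. For $\beta=1$ the refund vanishes and $c_{fd}=2c_{hd}$, which is the proportionality identified in [1].

If refunds are unavailable, a guarantee remains against the benchmark of [1]. Call a mixed profile *fair* if each pair plays $t_A$ and $t_B$ with equal probability, which may differ across pairs.

*Corollary 1:* In a balanced network, the tariff $c_{hd}=2\varphi$, $c_{fd}=2\beta\varphi e^{-2/e}$, $\delta=0$ admits a pure equilibrium whose throughput is at least $\rho$ times that of any FD-only profile, and at least $\beta\rho$ times that of any fair profile.

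*Proof:* HD actions are strictly dominated. Repeat the proof of Theorem 1 with pairs in place of links, weights $-\ln(\iota_c^{ij}\iota_f^{ij})$, and $2\beta\varphi$ in place of $\varphi$. An FD attempt has utility $2\beta\varphi(e^{-I}-e^{-L})$, which has the sign of $L-I$, so the first bound follows.

Now let pair $j$ play each HD action with probability $\eta_j$ and FD with probability $f_j$. Consider the FD-only profile with access probabilities $\eta_j+f_j$. Since $(1-\iota_c)(1-\iota_f)\ge0$,

$$1-(\eta_j+f_j)(1-\iota_c\iota_f)\ \ge\ 1-\eta_j(2-\iota_c-\iota_f)-f_j(1-\iota_c\iota_f).$$

Thus the factor that pair $j$ contributes to the success probability of any other pair does not decrease. The prefactor of its own throughput becomes $2\beta(\eta_j+f_j)\ge\beta\cdot2(\eta_j+\beta f_j)$. ∎

### A. On the Optimality of the Guarantee

The costs in [1] are chosen for a known topology, and the equilibrium may be mixed. One might expect these two freedoms to close the gap left by Theorem 1. They do not.

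*Theorem 2:* Fix $\varphi,\beta\in(0,1]$ and $\varepsilon>0$. The reciprocal cross gains can be chosen to give:

1. a balanced network in which every equilibrium of every tariff has throughput at most $(\rho+\varepsilon)\mathcal T^*$;
2. a network, not required to be balanced, in which every equilibrium of every tariff has throughput at most $\varepsilon\mathcal T^*$.

*Proof:* See Appendices I and II. ∎

Together, Theorems 1 and 2 give

$$\inf_{\text{balanced networks}}\ \sup_{\text{tariffs}}\ \max_{\text{equilibria}}\ \frac{\mathcal T}{\mathcal T^*}=4e^{-4/e},$$

and the value is unchanged if the tariff must be fixed before the network.

The extremal network is a long row of small subnetworks, of which only a window can carry traffic. At one end, some links are undisturbed while others are heavily loaded. Along the row the interference is spread more evenly, which leaves the maximal potential unchanged but lowers the throughput. A negligible population of additional users lets the window slide freely, and a slight gradient drives it away from the efficient end.

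### B. On Reaching an Efficient Equilibrium

Poor equilibria can coexist with efficient ones. For example, one active pair may silence many pairs that do not disturb each other. The following rule, a variant of log-linear learning [12] and of Gibbs-type access [13], selects the maximisers of $\Phi$.

Fix an integer $k\ge1$. At each revision one link is picked uniformly at random, while all others keep their state. If idle, it sends $k$ probes and becomes active when all are decoded. If active, it becomes idle with probability $c_{hd}^{\,k}$.

*Proposition 1:* In a balanced network with $c_{hd}=\varphi e^{-2/e}$, the law of the profile converges to the distribution proportional to $e^{k\Phi(S)}$. Under it, the mean throughput outside probing slots is at least $\rho\mathcal T^*-2\varphi n/k$.

*Proof:* The chain is irreducible and aperiodic. The probabilities of adding and of removing $\ell$ have ratio $(\varphi e^{-I_\ell(S)}/c_{hd})^k=e^{k(L-I_\ell(S))}$, which gives detailed balance. Let $Z$ be the normalising constant and $H\le n\ln4$ the entropy of the stationary law. Then

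$$k\,\mathbb E[\Phi]=\ln Z-H\ge k\max\Phi-n\ln4.$$

The claim follows from (6), (7) and $2e^{1-4/e}\ln4<2$. ∎

As $k$ grows, this law concentrates on the equilibria of Theorem 1. We make no claim on the convergence time.

## IV. CONCLUSIONS AND FUTURE WORK

In balanced Aloha networks, the throughput that a common tariff can guarantee at its best equilibrium is exactly the fraction $4e^{-4/e}$ of the optimum, and one topology-independent tariff attains it. The extremal networks use unrestricted gains, so pure path loss may allow a larger constant. It also remains open whether, for $\beta<1$, the full fraction $\rho$ of $\mathcal T^*$ can be secured without refunds.

## APPENDIX I
### Reduction to a Fluid Model

A *fluid network* has finitely many classes $k$ with capacities $C_k>0$, and a non-negative matrix $W$. A state assigns a mass $x_k\in[0,C_k]$ to each class. Class $k$ has *load* $(Wx)_k$, and the throughput is

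$$T(x)=\sum_k x_ke^{-(Wx)_k}.$$

For $L\in[-\infty,\infty]$, a state is an *$L$-equilibrium* if every class with load below $L$ is full and every class with load above $L$ is empty. Let $T^\circ=\max_xT(x)$. Let $E$ be the supremum of the throughput over all $L$ and all $L$-equilibria of the two fluid networks with matrices $W$ and $W^{\mathsf T}$.

*Lemma 1:* For every fluid network and every $\varepsilon>0$, there is a wireless network in which every equilibrium of every tariff has throughput at most $(E/T^\circ+\varepsilon)\mathcal T^*$. It is balanced if $W$ is symmetric.

*Proof:* For a large integer $m$, create $\lfloor mC_k\rfloor$ pairs of class $k$. For distinct pairs $i,j$ of classes $k,k'$, choose the gains so that

$$\iota(A_i,A_j)=\iota(B_i,B_j)=1/m,\qquad \iota(A_j,B_i)=e^{-W_{kk'}/m}.$$

If $W$ is symmetric, (1) holds. Activating $\lfloor mx_k\rfloor$ A-links of each class shows that $\liminf\mathcal T^*/m\ge\varphi T^\circ$.

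It therefore suffices to rule out a sequence of tariffs and equilibria, with $m\to\infty$, along which $\mathcal T/m$ tends to a limit above $\varphi E$. Suppose that one exists.

Let $p_i$ and $q_i$ be the probabilities that pair $i$ activates its A-link and its B-link, in either mode. An A-link succeeds with probability at most $\exp(1-\sum_jq_j)+1/m$, and symmetrically for B-links. If both $\sum p_j$ and $\sum q_j$ tended to infinity, the throughput would be $o(m)$. Exchanging the letters $A$ and $B$ only transposes $W$, so along a subsequence we may assume that $\sum q_j$ is bounded.

The actions $t_B$ and $t_{fd}$ then contribute $O(1)$ throughput. Call pair $i$ *regular* if $q_i\le m^{-1/2}$. All but $O(\sqrt m)$ pairs are regular. Writing $\pi_i$ for the strategy of pair $i$, pass to a subsequence on which

$$\prod_j(1-q_j)\to Q,\qquad c_{hd}\to c\in[0,\infty],\qquad \frac1m\sum_{i\text{ in class }k}\pi_i(t_A)\to x_k .$$

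Consider $\xi_A$ for a regular pair of class $k$. The event that another pair activates its B-link contributes at most $1/m$. The complementary event has probability $Q+o(1)$. Given that event, the other pairs play $t_A$ independently with probabilities $\pi_j(t_A)/(1-q_j)$, each within $q_j$ of $\pi_j(t_A)$. Hence, uniformly over regular pairs,

$$\xi_A\to\varphi Qe^{-(Wx)_k},\qquad\text{and so}\qquad \mathcal T/m\to\varphi Q\,T(x).$$

In particular $Q>0$, and we set $L=\ln(\varphi Q/c)\in[-\infty,\infty]$.

If $(Wx)_k<L$, regular pairs of class $k$ eventually strictly prefer $t_A$ to $w$. Thus $\pi_i(t_A)=1-q_i$ for them, and $x_k=C_k$. If $(Wx)_k>L$, they strictly prefer $w$ to $t_A$, and $x_k=0$. So $x$ is an $L$-equilibrium and $\varphi QT(x)\le\varphi E$, a contradiction. ∎

*Proof of Theorem 2, part 2:* Take three classes with capacities $\eta,1,\eta$. Set $W_{22}=1$ and $W_{21}=W_{32}=\eta^{-2}$, with all other entries zero. Filling class 2 alone gives $T^\circ\ge1/e$.

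If $L\le0$, class 2 is empty. If $L>0$, class 1 is full, so class 2 delivers at most $e^{-1/\eta}\le\eta$. Transposing $W$ exchanges the roles of classes 1 and 3. Thus $E\le3\eta$, and Lemma 1 with small $\eta$ concludes. ∎

## APPENDIX II
### Construction of the Extremal Network

By Lemma 1, part 1 of Theorem 2 follows once we find, for each $\varepsilon>0$, a symmetric fluid network with $E/T^\circ\le\rho+\varepsilon$. Put

$$\mu=2-4/e,\qquad \nu=4-e,\qquad\text{so that}\quad \mu+\nu/e=1 .$$

**Cells.** For $\sigma\in(0,1]$, let $N=\mu+\nu\sigma$ and $\kappa=\nu\sigma/N<1$. A *$\sigma$-cell* has a light class of capacity $N$ and a heavy class of capacity $3\nu$. When their masses are $x$ and $z$, their loads are $\kappa u$ and $u$, where $u=(\kappa x+z)/\nu$. The corresponding matrix is symmetric.

Define the non-decreasing function

$$V_\sigma(\lambda)=\min\{N,\ \nu\lambda^+/\kappa^2\}+\nu(\lambda-\sigma)^+ .$$

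Let $V_0(\lambda)$ equal $\mu+\nu\lambda$ for $\lambda>0$ and zero otherwise. Then $V_\sigma(\lambda)$ is jointly continuous for $\sigma\in[0,1]$ and $\lambda\ne0$. Its first term reaches $N$ at $\lambda=\kappa\sigma$, so for $L\ge\sigma$

$$\int_0^LV_\sigma(\lambda)\,d\lambda=NL-\frac{\nu\sigma^2}{2}+\frac{\nu(L-\sigma)^2}{2}=\mu L+\frac{\nu L^2}{2}. \tag{8}$$

The construction rests on the fact that (8) does not depend on $\sigma$.

*Lemma 2:* At a $\lambda$-equilibrium of a $\sigma$-cell:

- (a) the total mass is $V_\sigma(\lambda)$, provided that $\lambda\le3$;
- (b) $T\le\rho+\nu(\min\{\lambda,1\}-\sigma)^+$;
- (c) $T\le1$, and $T\le\rho$ if $\lambda\le1/4$ or $\lambda\ge2$.

*Proof:* Suppose that $z=0$. Then $\lambda\le u\le\sigma$ and $x=\min\{N,\nu\lambda^+/\kappa^2\}$, which gives (a). Since $\kappa^2N/\nu=\kappa\sigma\le1$, the throughput $xe^{-\kappa^2x/\nu}$ increases on $[0,N]$ and is at most $Ne^{-\nu\sigma^2/N}$.

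The derivative of this bound in $\sigma$ has the sign of $\mu+(\nu-2\mu)\sigma-\nu\sigma^2$. This quadratic is positive at zero, and its only positive root is $\sigma=2/e$. There $N=4/e$ and $\nu\sigma^2/N=4/e-1$. Hence

$$Ne^{-\kappa\sigma}=Ne^{-\nu\sigma^2/N}\le\rho, \tag{9}$$

and (b), (c) follow.

Suppose that $z>0$. Then $\kappa u<u\le\lambda$, so $x=N$ and $u=\sigma+z/\nu=\min\{\lambda,\sigma+3\}$. This gives (a), and

$$T=f(u):=Ne^{-\kappa u}+\nu(u-\sigma)e^{-u}.$$

By (9), $f(\sigma)\le\rho$. Moreover,

$$f'(u)=-\nu\sigma e^{-\kappa u}+\nu(1+\sigma-u)e^{-u}\le\nu(1-u)e^{-u},$$

which yields (b). Convexity gives $e^{-\kappa u}\le1-\kappa+\kappa e^{-u}$, so $f(u)\le\mu+\nu ue^{-u}$. This is at most $1$, and is below $0.88$ when $u\le1/4$ or $u\ge2$. ∎

**The network.** Fix an integer $R\ge2$. For a large integer $D$, put $M=D^3$ and $K=RM$. All asymptotics refer to $D\to\infty$. The network consists of the following, with unspecified matrix entries equal to zero.

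- *Cells $i=1,\dots,K$.* Cell $i$ is a $\sigma_i$-cell with $\sigma_i=i/K$. Its capacities are multiplied, and its matrix is divided, by $\gamma_i=1+\sigma_i/R$. This scales masses and throughput by $\gamma_i$. The total mass $v_i$ of the cell is always below $12$.
- *Conflicts.* If $|i-i'|>M+4D$, all entries between cells $i$ and $i'$ equal $K^2$.
- *Pointers $s=0,\dots,K-M$.* Each is a class of capacity $4D^2$. All entries among pointers, including diagonal ones, equal $D^{-2}$. The entries between pointer $s$ and either class of cell $i$ equal $d(i,s)/D^3$, where $d(i,s)$ is the distance from $i$ to the window $[s+1,s+M]$.

The matrix is symmetric. Consider the state in which cells $1,\dots,M$ have a full light class and $u=1$, and everything else is empty. Since $Ne^{-\kappa}\ge N(1-\kappa)=\mu$, each such cell delivers at least $1-\nu\sigma_i/e$. Thus

$$T^\circ\ge(1-1/R)\,M. \tag{10}$$

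*Lemma 3:* For this network, $\limsup_{D\to\infty}E/M\le(1+1/R)(\rho+\nu/R)$.

*Proof:* For each $D$, take any $L=L(D)$ and any $L$-equilibrium. We bound $\limsup T/M$, passing to subsequences freely.

Let $h_i\ge0$ be the load that cell $i$ receives from outside, which is the same for its two classes. Up to scaling, the cell is at an $(L-h_i)$-equilibrium. Its throughput $T_i$ is therefore $\gamma_ie^{-h_i}$ times a value covered by Lemma 2. Let $y_s$ be the pointer masses, and put $Y=D^{-2}\sum_sy_s$.

*Step 1: only one window contributes.* The pointers deliver at most $D^2Ye^{-Y}\le D^2$. Cells of mass below $1/K$ deliver at most $1$ in total. If $i_1$ is the first cell of mass at least $1/K$, all cells beyond $i_1+M+4D$ have load at least $K$, and deliver $o(1)$ in total. Hence

$$T\le(M+4D+1)\max_iT_i+O(D^2). \tag{11}$$

If $L<1/4$, Lemma 2(c) gives $T_i\le\gamma_i\rho$. The same holds if $L>3$, because then $L-h_i\ge2$ or $h_i>1$. In both cases (11) proves the claim. We may thus assume that $L\in[1/4,3]$ and $L\to\bar L$.

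*Step 2: the pointers are populated.* Pointer $s$ has load $Y+F(s)/D^3$, where

$$F(s)=\sum_iv_i\,d(i,s).$$

A full pointer would have load at least $4>L$, which is impossible. So every pointer has load at least $L$, with equality if it is occupied. In particular, occupied pointers minimise $F$.

We claim that $\min F=O(D^2)$. This is trivial if all cells are empty. Otherwise let $i_0$ be the first occupied cell. Since $h_{i_0}\le3$, the cells beyond $i_0+M+4D$ have total mass at most $3/K^2$. For $s=\min\{i_0-1,K-M\}$ we obtain $F(s)\le12(4D+1)^2+3/K$, as claimed.

It follows that $Y\ge L-O(1/D)>0$. Some pointer is thus occupied, so $Y\le L$ and $Y\to\bar L$.

Let $a$ and $a'$ be the first and last occupied pointers. The pointers load cell $i$ by $Y/D$ times a weighted average of $d(i,s)$ over occupied $s$. Eventually $Y>L/2$, so every occupied cell satisfies

$$a+1-2D<i<a'+M+2D. \tag{12}$$

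*Step 3: widely spread pointers give negligible throughput.* From the definition of $d$,

$$F(s+1)-F(s)=\sum_{i\le s+1}v_i-\sum_{i>s+M}v_i. \tag{13}$$

The second difference of $F$ at $s$ is therefore $v_{s+1}+v_{s+M}\ge0$. Being convex and minimal at $a$ and $a'$, $F$ is constant between them. Hence $v_{s+1}=v_{s+M}=0$ for $a<s<a'$.

If $a'\ge a+M$, all cells from $a+2$ to $a'+M-1$ are thus empty. By (12) at most $4D$ cells are occupied, and $T=O(D^2)=o(M)$. We may therefore assume that $a'<a+M$ and that $a/K\to\sigma$.

*Step 4: the window cannot stop early.* We show that

$$\sigma\ge\min\{\bar L,1\}-1/R. \tag{14}$$

Suppose not. Then eventually $a+M+2D\le K$, so pointer $a+1$ exists. Since $F(a+1)\ge F(a)$, (13) gives

$$\sum_{i\le a+1}v_i\ \ge\ \sum_{i>a+M}v_i. \tag{15}$$

By (12), the occupied cells on the left side have $i=a+1-j$ with $0\le j<2D$. They lie at distance at least $j$ from the window of every occupied pointer. So $h_i\ge jY/D$, and Lemma 2(a) gives $v_i\le\gamma_iV_{\sigma_i}(L-jY/D)$. Here $\sigma_i\to\sigma$ uniformly in $j$. Bounded convergence and (8) yield

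$$\limsup\frac1D\sum_{i\le a+1}v_i\ \le\ \Big(1+\frac\sigma R\Big)\int_0^1V_\sigma\big(\bar L(1-r)\big)\,dr=\Big(1+\frac\sigma R\Big)\Big(\mu+\frac{\nu\bar L}2\Big).$$

On the right side, consider $i=a+M+j$ with $1\le j\le2D$. By (12) and $a'<a+M$, such a cell conflicts with no occupied cell. It also lies at distance at most $j$ from the window of every occupied pointer. So $h_i\le jY/D$ and $v_i\ge\gamma_iV_{\sigma_i}(L-jY/D)$. Now $\sigma_i\to\sigma+1/R<\bar L$, so (8) applies again:

$$\liminf\frac1D\sum_{i>a+M}v_i\ \ge\ \Big(1+\frac\sigma R+\frac1{R^2}\Big)\Big(\mu+\frac{\nu\bar L}2\Big).$$

The two bounds contradict (15), which proves (14).

By (12) and (14), every occupied cell has $\sigma_i\ge\min\{L,1\}-1/R-o(1)$. Lemma 2(b) then gives $T_i\le(1+1/R)(\rho+\nu/R)+o(1)$, and (11) completes the proof. ∎

*Proof of Theorem 2, part 1:* By (10) and Lemma 3,

$$\limsup_{D\to\infty}\frac{E}{T^\circ}\le\frac{(1+1/R)(\rho+\nu/R)}{1-1/R}.$$

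The right side tends to $\rho$ as $R\to\infty$. Choose $R$ large, then $D$ large, and apply Lemma 1. ∎

## REFERENCES

[1] A. Munari, V. G. Douros, and P. Mähönen, "On the existence and structure of mixed Nash equilibria for in-band full-duplex wireless networks," arXiv:1709.07771, 2017.

[2] M. K. Hanawal, E. Altman, and F. Baccelli, "Stochastic geometry based medium access games in mobile ad hoc networks," arXiv:1112.3741, 2011.

[3] N. Giatsoglou, A. Antonopoulos, E. Kartsakli, J. Vardakas, and C. Verikoukis, "Transmission policies for interference management in full-duplex D2D communication," arXiv:1611.08886, 2016.

[4] E. I. Ásgeirsson and P. Mitra, "On a game theoretic approach to capacity maximization in wireless networks," in *Proc. IEEE INFOCOM*, 2011.

[5] J. Dams, M. Hoefer, and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," in *Proc. ACM SPAA*, 2012.

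[6] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," in *Proc. ACM MobiHoc*, 2017.

[7] M. Voorneveld, "Best-response potential games," *Economics Letters*, vol. 66, 2000.

[8] K. Cohen, A. Nedić, and R. Srikant, "Distributed learning algorithms for spectrum sharing in spatial random access wireless networks," arXiv:1507.05664, 2015.

[9] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden, "The price of stability for network design with fair cost allocation," *SIAM J. Comput.*, vol. 38, 2008.

[10] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[11] G. Christodoulou, M. Gairing, Y. Giannakopoulos, and P. G. Spirakis, "The price of stability of weighted congestion games," arXiv:1802.09952, 2018.

[12] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, 1993.

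[13] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 18, 2010.
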